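# Histogram Transform Ensembles up to the Boundary: Sharp Rates and the Cost of Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the histogram transform ensemble (HTE), the average of $T$ histograms on independently rotated, stretched and translated grids, as an estimator of an $\alpha$-Hölder density, $0<\alpha\le 1$, on the cube $[0,1]^d$, $d\ge2$. The known sup-norm bounds for this class omit a boundary layer and do not separate ensembles from single histograms. We determine the worst-case $L_p$ error on the whole cube, in probability and with the best bin width, up to constant factors for all $T$ and all $1\le p\le\infty$. The one exception is $(d,p)=(2,\infty)$, where one term is determined only up to a factor $n^\epsilon$. First, ensembles improve on the rate of a single histogram if and only if $p>2d/(d-1)$. Secondly, a single histogram has sup-norm rate $n^{-\alpha/(2\alpha+d^2)}$, so rotation squares the effective dimension. Thirdly, for $d\ge3$ the sup-norm error first grows polynomially with $T$, then decreases, and finally stalls at $n^{-\alpha/\Delta}$, where $\Delta=\max_{1\le k\le d}k(d+1+\alpha-k)$. Hence for $d\ge3$ no ensemble size attains the minimax sup-norm rate.

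## 1 Introduction

Uniform error bounds for density estimators are needed whenever a decision depends on the largest or smallest estimated values, as in mode finding, level-set estimation and anomaly detection. Data are often rescaled to a cube beforehand, and one then wants bounds that hold on the entire cube.

Formally, we observe i.i.d. points $X_1,\dots,X_n$ with an $\alpha$-Hölder density $f$ on $[0,1]^d$. The minimax rate is $n^{-\alpha/(2\alpha+d)}$ in $L_p$ for $p<\infty$, and $(\log n/n)^{\alpha/(2\alpha+d)}$ in $L_\infty$ (Stone, 1983; Tsybakov, 2009). Averaging shifted histograms goes back to Scott (1985). López-Rubio (2014) added random rotations and stretchings, and Hang (2019) developed the theory of the resulting HTE.

For $f\in C^{0,\alpha}$, Hang proved nearly optimal rates in $L_1$, and in $L_\infty$ at points whose distance to the boundary is at least a constant multiple of the bin width. These rates are the same for single estimators and for ensembles, and the benefit of ensembles in $C^{0,\alpha}$ was left as a puzzle. A similar difficulty arises in the boosted version of Cui et al. (2021).

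This paper shows that the boundary restriction cannot be removed, and that the puzzle has a sharp answer once the boundary is included. Our contributions are as follows.

*(i)* For $d\ge2$ and $0<\alpha\le1$, we prove matching upper and lower bounds on the worst-case $L_p$ error in probability, uniformly in $T$. A gap of $n^\epsilon$ remains in one term when $(d,p)=(2,\infty)$.

*(ii)* The ensemble size affects the rate exactly when $p>2d/(d-1)$. For finite $p$ we determine when the minimax rate is attainable and how many histograms it takes.

*(iii)* For $d\ge3$ the sup-norm error is not monotone in $T$. For every $T$ it is polynomially larger than that of one unrotated histogram.

Two geometric effects are responsible. A rotated grid leaves a few very small cells along the facets of the cube, and averaging eventually dilutes them. It also cuts off small cells around the edges and corners, and these are too frequent to be averaged away.

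Section 2 defines the estimator, and Section 3 states and discusses the results. Section 4 bounds the approximation and estimation errors. All proofs are in Section 5, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

Throughout, $d\ge2$ and $\mathcal X=[0,1]^d$. We write $|A|$ for volume and $\|\cdot\|_p$ for the $L_p$-norm on all of $\mathcal X$, with $1/\infty=0$. The distribution with density $f$ is $\mathrm P$, and the empirical measure is $\mathrm D$.

Constants in $\lesssim$ and $\asymp$ may depend on $d,\alpha,p$, on the parameters $c_L,c_0,\delta$ introduced below, and on stated bounds for $f$. They never depend on $n$, $T$ or the bin width.

### 2.2 Histogram Transforms

A histogram transform is a map $H(x)=RSx+b$ with independent $R,S,b$. The rotation $R$ is Haar distributed, $S=\operatorname{diag}(s_1,\dots,s_d)$ is positive, and $b$ is uniform on $[0,1]^d$. The *cells* of $H$ are the sets of positive volume of the form
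$$\mathcal X\cap H^{-1}(z+[0,1)^d),\qquad z\in\mathbb Z^d .$$
As in Hang (2019, Section 2.2), the bins are thus intersected with the cube. We write $A_H(x)$ for the cell containing $x$.

In the *stretched coordinates* $y=Sx$, the domain is the box $\prod_i[0,s_i]$. The bins are then unit cubes whose edges are parallel to the rows $u_1,\dots,u_d$ of $R$.

### 2.3 Histogram Transform Ensembles for Density Estimation

For independent copies $H_1,\dots,H_T$ of $H$, independent of the sample, put
$$K(x,y)=\frac1T\sum_{t=1}^T\frac{\mathbf 1\{x\in A_{H_t}(y)\}}{|A_{H_t}(y)|}.$$
The ensemble and its population version are
$$f_{\mathrm D,\mathrm E}=\frac1n\sum_{i=1}^nK(\cdot,X_i),\qquad f_{\mathrm P,\mathrm E}=\int K(\cdot,y)f(y)\,dy .$$
The case $T=1$ is the single estimator. We write $\nu_n$ for the joint law of the sample and the transforms.

## 3 Theoretical Results

### 3.1 Fundamental Assumptions

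**Assumption 1.** For fixed $\alpha\in(0,1]$ and $c_L>0$, the density belongs to the class $\mathcal F$ of densities on $\mathcal X$ with $|f(x)-f(x')|\le c_L\|x-x'\|^\alpha$.

**Assumption 2.** For fixed $c_0\in(0,1]$ and a bin width $h\in(0,1]$, we have $c_0h\le1/s_i\le h$ for all $i$. The law of $S$ is otherwise arbitrary.

The log-uniform stretchings of Hang (2019) are included, and our constants do not depend on the law of $S$. Fix $\delta\in(0,1)$. We measure performance by the worst-case error at confidence $1-\delta$ with the best bin width:
$$\mathcal R_p(n,T)=\inf_{0<h\le1}\ \inf\Big\{\eta>0:\ \sup_{f\in\mathcal F}\nu_n\big(\|f_{\mathrm D,\mathrm E}-f\|_p>\eta\big)\le\delta\Big\}.$$

### 3.2 Convergence Rates under $L_p$-Norm

Define
$$p_*=\frac{2d}{d-1},\qquad \Delta=\max_{k=1,\dots,d}k(d+1+\alpha-k),$$
and the four rates
$$\varepsilon_n=n^{-\frac{\alpha}{2\alpha+d}},\qquad \psi_n=n^{-\frac{\alpha(1+d/p)}{\Delta}},$$
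$$\varphi_0=\Big(\frac{T^{\,d-2-2d/p}}{n}\Big)^{\frac{\alpha}{2\alpha+d^2(1-2/p)}},\qquad \varphi_1=(nT)^{-\frac{\alpha(1+d/p)}{(d+1)\alpha+d^2(1-1/p)}} .$$

**Theorem 1.** Under Assumptions 1 and 2, there is $n_0$ such that the following hold for all $n\ge n_0$ and all $T\ge1$.

(i) If $1\le p\le p_*$, then $\mathcal R_p(n,T)\asymp\varepsilon_n$.

(ii) If $p_*\le p\le\infty$ and $(d,p)\ne(2,\infty)$, then
$$\mathcal R_p(n,T)\asymp\varepsilon_n+\psi_n+\min\{\varphi_0,\varphi_1\}.$$

(iii) If $(d,p)=(2,\infty)$, the lower bound in (ii) holds. For each $\epsilon>0$, the upper bound holds with $\varepsilon_n$ replaced by $n^\epsilon\varepsilon_n$ and a constant depending on $\epsilon$.

By (i), ensembles do not change the rate for $p\le p_*$. Above $p_*$ they always do.

**Corollary 2.** Under Assumptions 1 and 2, let $p>p_*$.

(i) There are $c,C>0$ such that $\mathcal R_p(n,T)\lesssim n^{-c}\,\mathcal R_p(n,1)$ for $T\ge n^C$ and $n\ge n_0$.

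(ii) If $p<\infty$, a sequence $T_n$ satisfies $\mathcal R_p(n,T_n)\lesssim\varepsilon_n$ if and only if
$$\Big(1+\frac dp\Big)(2\alpha+d)\ge\Delta\qquad\text{and}\qquad T_n\gtrsim n^{\frac{d+\alpha}{d+2\alpha}\cdot\frac{(d-1)p-2d}{p+d}}.$$

The first condition in (ii) always holds for $d=2$. For $d\ge3$ it reads $p\le d(2\alpha+d)/(\Delta-2\alpha-d)$, and this threshold tends to $4$ as $d\to\infty$.

### 3.3 Convergence Rates under $L_\infty$-Norm

**Corollary 3.** Under Assumptions 1 and 2, for $n\ge n_0$ and every $d\ge2$,
$$\mathcal R_\infty(n,1)\asymp n^{-\frac{\alpha}{2\alpha+d^2}}.$$
If $d\ge3$, put $T_1=n^{\frac{\alpha}{d(d+\alpha)}}$ and $T_2=n^{\frac{(d+1)\alpha+d^2}{\Delta}-1}$. Then
$$\mathcal R_\infty(n,T)\asymp\begin{cases}(T^{d-2}/n)^{\frac{\alpha}{2\alpha+d^2}},&1\le T\le T_1,\\[2pt] (nT)^{-\frac{\alpha}{(d+1)\alpha+d^2}},&T_1\le T\le T_2,\\[2pt] n^{-\frac{\alpha}{\Delta}},&T\ge T_2,\end{cases}$$
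and $\Delta>2\alpha+d$.

For Lipschitz densities, the sup-norm rates are as follows.

| $d$ | minimax, up to logarithms | $T=1$ | worst $T$ | best $T$ |
|---|---|---|---|---|
| 3 | $n^{-1/5}$ | $n^{-1/11}$ | $n^{-1/12}$ | $n^{-1/6}$ |
| 5 | $n^{-1/7}$ | $n^{-1/27}$ | $n^{-1/30}$ | $n^{-1/12}$ |
| 10 | $n^{-1/12}$ | $n^{-1/102}$ | $n^{-1/110}$ | $n^{-1/36}$ |

### 3.4 Comments and Discussions

Our results do not contradict the interior bounds of Hang (2019). The boundary effects occur for every density that is bounded away from zero, including the uniform density (Proposition 9). We make no such claim for densities that vanish near the boundary.

The initial growth in $T$ is compatible with the convexity of norms, because $\mathcal R_p$ is a quantile and not an expectation. A larger ensemble is more likely to contain an exceptionally small cell.

The loss can be avoided. Suppose all cells have diameter $\lesssim h$ and volume $\gtrsim h^d$. Then the usual Rosenthal and Bernstein bounds give the minimax rates, in expectation over the sample, for each histogram and hence for any average. This applies in two situations.

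- If $R=I$, the two end bins in each coordinate are uniformly distributed fractions of a full bin. One histogram therefore meets the hypothesis with probability as close to one as desired. For $d\ge3$, it beats every rotated ensemble in $L_\infty$ by a power of $n$.
- With rotations, the hypothesis holds for small $h$ after each cut cell is merged with a nearest uncut cell.

We next compare with related work. Arlot and Genuer (2014) and Mourtada et al. (2020) describe boundary effects on the *bias* of regression forests. Our effect lies in the stochastic error. O'Reilly and Tran (2020, 2021) prove consistency of oblique tessellation density estimators and minimax quadratic risk for oblique regression forests. Theorem 1 shows that, for rotated grids, optimality in $L_2$ does not extend to stronger norms. Cell volumes also govern the pointwise regression bounds of Bettinger et al. (2026) and the sup-norm bounds of Maillard (2025) for a given partition. We know of no earlier rates for rotated ensembles that cover the boundary in $L_\infty$.

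Small cut cells, and merging as a remedy, are familiar in immersed finite element methods (de Prenter et al., 2022). The order $h^{d^2}$ of the smallest cell of one generic grid is suggested by a simple count, which we recall from that literature and do not claim as new. Lemma 7 uses Kendall's (1948) Fourier method for random lattices. Lemma 8 combines Kleitman's (1970) theorem with the symmetrization used for concentration functions (Rogozin, 1961).

## 4 Error Analysis

We split $f_{\mathrm D,\mathrm E}-f$ into the approximation error $f_{\mathrm P,\mathrm E}-f$ and the estimation error $f_{\mathrm D,\mathrm E}-f_{\mathrm P,\mathrm E}$. Assumption 2 is in force throughout.

### 4.1 Bounds on the Approximation Error

**Proposition 4.** For $f\in\mathcal F$ we have $\|f_{\mathrm P,\mathrm E}-f\|_\infty\lesssim h^\alpha$. Conversely, for large $n$ and $n^{-1/(2\alpha+d)}\le h\le1$, some $f\in\mathcal F$ satisfies $\|f_{\mathrm D,\mathrm E}-f\|_1\gtrsim h^\alpha$ with probability at least $1-\delta$.

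### 4.2 Upper Bound on the Estimation Error

We classify cells by how they meet the boundary. In stretched coordinates, a cell is defined by affine inequalities $g\ge0$, where $g$ is the signed distance to a facet of the box or of the bin. Let $\rho\le1/2$ be the inradius of the cell. If $\rho=1/2$, the cell has *type* $0$.

If $\rho<1/2$, consider the constraints with $g=\rho$ at the centre of a largest inscribed ball. The origin lies in the convex hull of their normals, since otherwise the ball could be enlarged. No two of these constraints belong to opposite facets, because such facets are at distance at least $1$.

Almost surely, any $d$ of the vectors $e_1,\dots,e_d,u_1,\dots,u_d$ are linearly independent. By Carathéodory's theorem, some $d+1$ of the normals therefore have a positive linear dependence. Of these, $k$ come from the box and $d+1-k$ from the bin, with $1\le k\le d$. The *type* of the cell is the least $k$ that arises in this way.

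**Lemma 5.** For $1\le k\le d$ and $0<r\le h$, let $N_{k,r}(x)$ count the cells of $H$ that have type $k$, volume at most $r^d$, and distance at most $r$ from $x$. With constants depending only on $d$ and $c_0$,
$$\sup_{x\in\mathcal X}\mathbb E N_{k,r}(x)\lesssim(r/h)^{d+1-k},\qquad\int_{\mathcal X}\mathbb EN_{k,r}(x)\,dx\lesssim(r/h)^{d+1-k}r^k .$$
Consequently,
$$\mathbb E\,\#\{A\text{ of type }k:|A|\le r^d\}\lesssim r\,h^{-(d+1-k)}\le r\,h^{-d}.\tag{1}$$

The relevant length scales are
$$r_0=\frac{h^d}T,\qquad r_1=\Big(\frac{r_0}n\Big)^{\frac1{d+1}},\qquad\sigma_k=n^{-1/k}.$$
Put $w=nr_0^d$, so that $nr_1^d=w^{1/(d+1)}$, and $r_0\ge r_1$ exactly when $w\ge1$.

Informally, $r_0$ is the size of the smallest cell in the ensemble. When $w<1$, $r_1$ is the size of the smallest occupied cell. The scale $\sigma_k$ is the distance from a face of codimension $k$ to the nearest sample point. The corresponding error terms are
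$$\Gamma_0=\frac{r_0^{d/p}}{T\sqrt{nr_0^d}},\qquad\Gamma_1=\frac{r_1^{d/p}}{Tnr_1^d}=\frac{r_1^{1+d/p}}{h^d},$$
$$\Lambda_k=\frac{\sigma_k^{d/p}}{n\sigma_k^d}\Big(\frac{\sigma_k}h\Big)^{d+1-k}=\frac{\sigma_k^{1+d/p}}{h^{d+1-k}} .$$
Let $\Gamma=\min\{\Gamma_0,\Gamma_1\}$ and $\Lambda=\max_k\Lambda_k$. We have
$$Tn^{1/p}\Gamma_0=w^{-(1/2-1/p)},\qquad Tn^{1/p}\Gamma_1=w^{-(1-1/p)/(d+1)}.$$
Hence, for $p\ge p_*$,
$$\Gamma=\Gamma_0\ \text{ if }w\ge1,\qquad\Gamma=\Gamma_1\ \text{ if }w\le1.\tag{2}$$

**Proposition 6.** Let $f\le\bar f$, $p\ge p_*$, $n\ge2$ and $nh^d\ge1$. Put $q=p$ if $p<\infty$, and fix any finite $q\ge2$ if $p=\infty$. With probability at least $1-\delta$,
$$\|f_{\mathrm D,\mathrm E}-f_{\mathrm P,\mathrm E}\|_p\lesssim\frac{h^{d/p-d/q}(1+h^{1/q}\log n)}{\sqrt{nh^d}}+\Lambda+\Gamma,$$
where the constant also depends on $q$.

### 4.3 Lower Bound on the Estimation Error

Let $\mathcal X_-=\{x\in\mathcal X:x_1\le1/4\}$. The next lemma is a converse to (1).

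**Lemma 7.** There are $c,C>0$, depending only on $d,c_0,\delta$, with the following property. If $h\le c$ and $Cr_0\le r\le ch$, then with probability at least $1-\delta$ the $T$ partitions contain at least $cr/r_0$ cells $A\subset\mathcal X_-$ with $cr^d\le|A|\le Cr^d$. If also $T(r/h)^d\le c$, these cells can be chosen pairwise disjoint.

The other histograms cannot cancel the noise produced by such cells.

**Lemma 8.** Let $f\ge\underline f>0$ and $\sqrt d\,h\le1/8$. There are $N_\delta\ge1$ and $c_\delta>0$, depending only on $\delta$ and $\underline f$, with the following property. Fix the partitions, a function $g\in L_p$, a number $\beta>0$, and a set $U\subset\mathcal X_-$ with $n|U|\ge N_\delta$.

(i) If $\|K(\cdot,y)\|_p\ge\beta$ for all $y\in U$, then $\|f_{\mathrm D,\mathrm E}-g\|_p\ge\beta/(2n)$ with probability at least $1-\delta$.

(ii) If $Q\subset\mathcal X_-$ and $\int_QK(x,y)\,dx\ge\beta$ for all $y\in U$, then $\big|\int_Q(f_{\mathrm D,\mathrm E}-g)\big|\ge c_\delta\beta\sqrt{|U|/n}$ with probability at least $1-\delta$.

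**Proposition 9.** Let $f$ be a bounded density with $f\ge\underline f>0$, and let $g=f$ or $g=f_{\mathrm P,\mathrm E}$. There are $h_0,n_0$ such that for $h\le h_0$, $n\ge n_0$ and all $T$, with probability at least $1-\delta$:

(i) $\|f_{\mathrm D,\mathrm E}-g\|_1\gtrsim\min\{1,(nh^d)^{-1/2}\}$;

(ii) if $p\ge p_*$ and $nh^d\ge1$, then $\|f_{\mathrm D,\mathrm E}-g\|_p\gtrsim\Gamma+\Lambda\,\mathbf 1\{w\le1\}$.

## 5 Proofs

### 5.1 Proofs Related to Section 4.1

**Proof of Proposition 4.** Cells have diameter at most $\sqrt d\,h$, which gives the upper bound.

For the converse, let $m=\lceil M/h\rceil$ with $M$ a large constant, and put $g(x)=\cos(2\pi mx_1)$. Then $f=1+\eta g$ belongs to $\mathcal F$ for $\eta=\min\{1,c_L/(2\pi)\}\,m^{-\alpha}$.

Put $\bar g=\int K(\cdot,y)g(y)\,dy$. Since $K$ is symmetric, $\int gf_{\mathrm D,\mathrm E}=n^{-1}\sum_i\bar g(X_i)$, with $|\bar g|\le1$ and $\int\bar g=0$. Given the partitions, this statistic has variance at most $1/n$ and mean
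$$\eta\int g\bar g=\frac\eta T\sum_t\sum_A\frac{(\int_Ag)^2}{|A|}\le\frac\eta T\sum_t\sum_A\Big|\int_Ag\Big| .$$
Each partition has $\lesssim h^{-d}$ cells, which are convex with surface area $\lesssim h^{d-1}$. The divergence theorem gives $|\int_Ag|\lesssim h^{d-1}/m$, so the mean is at most $\eta/4$ for large $M$.

On the other hand, $\int gf=\eta/2$. By Chebyshev's inequality, $\|f_{\mathrm D,\mathrm E}-f\|_1\ge\eta/4-(\delta n)^{-1/2}$ with probability at least $1-\delta$. Since $\eta\asymp h^\alpha\ge\varepsilon_n$, the claim follows for large $n$. ∎

### 5.2 Proofs Related to Section 4.2

**Proof of Lemma 5.** Changing the sign of a row of $R$ does not change the law of the partition, so we may take $R$ Haar distributed on $O(d)$. Fix the facets that witness the type: $k$ facets of the box, with directions $I$, and $d+1-k$ facets of the bin, with directions $J$. There are boundedly many choices.

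*The coefficients.* Let $(\lambda_i)_{i\in I}$ and $(\theta_j)_{j\in J}$ be the positive coefficients of the linear dependence. Each family of normals is orthonormal, so we can normalize $\|\lambda\|_2=\|\theta\|_2=1$.

Let $v$ be a unit vector, with random sign, on the line $\operatorname{span}(e_i)_{i\in I}\cap\operatorname{span}(u_j)_{j\in J}$. Then $\lambda_i=|v_i|$ and $\theta_j=|(Rv)_j|$. The law of $R$ is invariant under right multiplication by orthogonal maps of the $I$-coordinates, and under left multiplication by orthogonal maps of the $J$-coordinates. Hence $(v_i)_{i\in I}$ and $((Rv)_j)_{j\in J}$ are independent and uniform on their unit spheres. With $\epsilon=d^{-2}$, it follows that
$$\mathbb E\prod_{i\in I}\lambda_i^{\epsilon-1}\prod_{j\in J}\theta_j^{\epsilon-1}<\infty.\tag{3}$$

*The constraints.* Work in stretched coordinates, and put $\tau=r/(c_0h)$ and $y=Sx$. A counted cell has volume at most $\tau^d$ and lies within distance $\tau$ of $y$. Let $L\in\{1,2,4,\dots\}$ be minimal such that its diameter $\ell$ is at most $L\tau$. A convex body has volume $\gtrsim\rho^{d-1}\ell$, and $\rho\le\ell$. Thus
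$$\rho\lesssim\tau L^{-1/(d-1)}.$$
The weighted sum of the $d+1$ constraints is a constant function. Evaluating it at the centre of the inscribed ball gives
$$\sum_{i\in I}\lambda_ig_i(y)+\sum_{j\in J}\theta_jg_j(y)=\rho\Big(\sum_i\lambda_i+\sum_j\theta_j\Big).\tag{4}$$
Every constraint satisfies $g(y)\ge-\tau$, so (4) yields $|g_i(y)|\lesssim\tau/\lambda_i$. Also $|g_i(y)|\le\rho+\ell+\tau\lesssim L\tau$. The same holds for $j\in J$. Using $\min\{L,1/\lambda\}\le L^\epsilon\lambda^{\epsilon-1}$, we obtain
$$|g_i(y)|\le C\tau L^\epsilon\lambda_i^{\epsilon-1},\qquad|g_j(y)|\le C\tau L^\epsilon\theta_j^{\epsilon-1}.\tag{5}$$

*Counting.* Given $R$ and $S$, the bins form a uniformly translated lattice of unit covolume. The expected number of admissible bins is therefore the volume of the set of admissible positions.

Describe a position by the signed distances from $y$ to one facet in each direction, using $g_j(y)$ for $j\in J$. The coordinates outside $J$ range over intervals of bounded length. Choose $j_0$ with $\theta_{j_0}\ge d^{-1/2}$. Given the other coordinates, (4) confines $g_{j_0}(y)$ to an interval of length $\lesssim\tau L^{-1/(d-1)}$. By (5), the conditional expected count for this $L$ is at most a constant times
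$$\tau^{d+1-k}L^{\epsilon(d-k)-\frac1{d-1}}\prod_{j\in J}\theta_j^{\epsilon-1}\prod_{i\in I}\mathbf 1\{|g_i(Sx)|\le C\tau L^\epsilon\lambda_i^{\epsilon-1}\}.$$
For the first assertion, drop the indicators. For the second, note that they involve distinct coordinates of $x$, and each integrates to $\lesssim rL^\epsilon\lambda_i^{\epsilon-1}$. Now apply (3) and sum over $L$. The series converges because $\epsilon d<1/(d-1)$.

Finally, each cell is counted for all $x$ in a subset of $\mathcal X$ of volume $\gtrsim r^d$. This gives (1). ∎

**Proof of Proposition 6.** We use Rosenthal's (1970) inequality in the following form. If $Y$ is a sum of independent, nonnegative, uniformly bounded variables and $\mathbb EY=m$, then
$$\mathbb E|Y-m|^q\lesssim m^{q/2}+m,\qquad\mathbb EY^q\lesssim m^q+m.\tag{6}$$

Put $\xi_A=(\mathrm D(A)-\mathrm P(A))/|A|$. For $0\le k\le d$ and $r\in\{h,h/2,h/4,\dots\}$, let
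$$Z_{k,r}=\frac1T\sum_t\sum_A\xi_A\mathbf 1_A,$$
where the inner sum runs over the cells of $H_t$ of type $k$ with $(r/2)^d<|A|\le r^d$. The estimation error equals $\sum_{k,r}Z_{k,r}$.

*Step 1: bounds for one class.* Define $W$ like $Z_{k,r}$, with $\xi_A\mathbf 1_A$ replaced by $|\xi_A|\mathbf 1\{\operatorname{dist}(\cdot,A)\le r\}$. Define $\bar N$ like $W$, with $|\xi_A|$ replaced by $1$. We have $|Z_{k,r}(x)|\le W(x')$ whenever $\|x-x'\|\le r$. Therefore, both for $p=q$ and for $p=\infty$,
$$\|Z_{k,r}\|_p\lesssim r^{d/p-d/q}\|W\|_q .$$
Given the partitions, (6) bounds the $L_q(\mathrm P^n)$-norm of $\xi_A$ by a constant times
$$\omega(r)=(nr^d)^{-1/2}+(nr^d)^{-1+1/q}.$$
Minkowski's inequality then gives $\mathbb E\|W\|_q\lesssim\omega(r)\big(\int\mathbb E\bar N^q\big)^{1/q}$.

Each partition has boundedly many cells within distance $r$ of a point, so $\bar N\lesssim1$. Cells of type $0$ have volume $\asymp h^d$. In total they contribute $\lesssim h^{d/p-d/q}(nh^d)^{-1/2}$ in expectation.

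Now let $k\ge1$. By (6), applied to the sum over $t$, and by Lemma 5,
$$\Big(\int\mathbb E\bar N^q\Big)^{1/q}\lesssim(r/h)^{d+1-k}r^{k/q}+T^{-1}\big(Tr^{d+1}h^{-d}\big)^{1/q}.$$
Consequently,
$$\mathbb E\|Z_{k,r}\|_p\lesssim\omega(r)\big(B_k(r)+B_*(r)\big),\tag{7}$$
where
$$B_k(r)=r^{d/p-(d-k)/q}(r/h)^{d+1-k},\qquad B_*(r)=T^{-1}r^{d/p}(r/r_0)^{1/q}.$$
An empty cell has $|\xi_A|\le\bar f$. So the part of $Z_{k,r}$ formed by empty cells satisfies (7) with $\omega(r)$ replaced by $1$.

For a second bound, use $\mathbb E[|\xi_A|\mid H_1,\dots,H_T]\le2\bar f$, the triangle inequality and (1):
$$\mathbb E\|Z_{k,r}\|_p\lesssim r^{1+d/p}h^{-(d+1-k)}.\tag{8}$$

*Step 2: the smallest cells.* Let $r_*=\max\{r_0,r_1\}$, which is at most $h$, and let $\kappa\in(0,1)$. Call a cell *tiny* if it has type at least $1$ and volume at most $(\kappa r_*)^d$.

If $w\ge1$, then by (1) the expected number of tiny cells in the ensemble is $\lesssim\kappa$. If $w<1$, the expected number of occupied tiny cells is $\lesssim\kappa^{d+1}nr_1^{d+1}/r_0=\kappa^{d+1}$. Fix $\kappa$ so that the following event $\mathcal E$ has probability at least $1-\delta/2$: there is no tiny cell if $w\ge1$, and no occupied tiny cell if $w<1$.

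*Step 3: summation.* Fix $k\ge1$. By (8), the scales $r<\sigma_k$ contribute $\lesssim\Lambda_k$.

Next consider the dyadic scales in $[\sigma_k,h]$, of which there are $O(\log n)$. The function $\omega B_k$ is a sum of two powers of $r$, so
$$\sum_{\sigma_k\le r\le h}\omega(r)B_k(r)\lesssim\omega(\sigma_k)B_k(\sigma_k)+\omega(h)B_k(h)\log n\lesssim\Lambda_k+\frac{h^{d/p-d/q+k/q}\log n}{\sqrt{nh^d}}.\tag{9}$$
Here we used $n\sigma_k^k=1$ and $n\sigma_k^d\le1\le nh^d$.

The two powers of $r$ in $\omega B_*$ have exponents at most $d/p+1/q-d/2$. This is negative: for $p=q\ge p_*$ it is at most $-1/(2d)$, and for $p=\infty$ it is at most $-1/2$. Thus
$$\sum_{r>\kappa r_*}\omega(r)B_*(r)\lesssim\omega(r_*)B_*(r_*)\asymp\Gamma,\tag{10}$$
where the last step uses (2) and $nr_1^{d+1}=r_0$. By (7), (9) and (10), the scales $r\ge\sigma_k$ with $r>\kappa r_*$ are controlled.

The scales $\sigma_k\le r\le\kappa r_*$ remain. If $w\ge1$, they contribute nothing on $\mathcal E$. If $w<1$, only empty cells occur on $\mathcal E$, so the expected contribution is $\lesssim\sum_r(B_k(r)+B_*(r))$. In this range $\omega(r)\ge1$, so (9) bounds the first sum. The second is geometric and is $\lesssim B_*(r_1)\le\omega(r_1)B_*(r_1)\asymp\Gamma$.

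We have bounded $\mathbb E[\mathbf 1_{\mathcal E}\|f_{\mathrm D,\mathrm E}-f_{\mathrm P,\mathrm E}\|_p]$ by the asserted quantity. Markov's inequality completes the proof. ∎

### 5.3 Proofs Related to Section 4.3

**Proof of Lemma 7.** In this proof, implied constants depend only on $d$ and $c_0$. Put $\tau=r/h\le1$ and $L=1/(3h)\ge1$. Fix a smooth nonzero function $0\le\chi\le1$ supported in $[1,2]$. In stretched coordinates, let
$$F(y)=\chi(y_1/\tau)\prod_{j=2}^d\chi(y_j/L),\qquad v=\int F\asymp\tau L^{d-1}.$$
Note that $Tv\asymp r/r_0$.

*Counting vertices.* Let $V_t=\sum_{z\in\mathbb Z^d}F(R_t^\top(z-b_t))$, the sum of $F$ over the vertices of the $t$-th grid. Then $\mathbb E[V_t\mid R_t]=v$. Parseval's identity in $b_t$ gives
$$\operatorname{Var}V_t=\sum_{z\ne0}\mathbb E|\widehat F(R^\top z)|^2 .$$
Write $\zeta'=(\zeta_2,\dots,\zeta_d)$. Since $\widehat\chi$ decays rapidly and $\tau\le L$,
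$$|\widehat F(\zeta)|^2\lesssim v^2(1+\tau\|\zeta\|)^{-2}(1+L\|\zeta'\|)^{-d}.$$
A uniform unit vector $\theta$ satisfies $\Pr(\|\theta'\|\le s)\lesssim s^{d-1}$. Hence $\mathbb E(1+L\|z\|\|\theta'\|)^{-d}\lesssim(L\|z\|)^{1-d}$, and
$$\operatorname{Var}V_t\lesssim v^2L^{1-d}\sum_{z\ne0}\|z\|^{1-d}(1+\tau\|z\|)^{-2}\lesssim\frac{v^2}{\tau L^{d-1}}\asymp v .$$

Call a grid *good* if $|\langle u_j,e_1\rangle|\ge\kappa$ for all $j$. This fails with probability $\lesssim\kappa$, so the other grids contribute $\lesssim\kappa Tv$ to $\mathbb E\sum_tV_t$. Take $\kappa$ small and $r/r_0$ large. By the inequalities of Chebyshev and Markov, with probability at least $1-\delta/2$ the good grids have at least $Tv/4$ vertices in $\operatorname{supp}F$.

*From vertices to cells.* Let $y$ be such a vertex. Consider the bin on which the first coordinate is maximal at $y$. If $2\tau/\kappa<1$, its intersection with the half-space of nonnegative first coordinate is a simplex of volume
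$$\frac{y_1^d}{d!\prod_j|\langle u_j,e_1\rangle|}.$$
This simplex lies within distance $2\tau/\kappa$ of $y$, so it meets no other facet of the box. Distinct vertices of one grid give distinct cells. In the original coordinates, the cell has volume between $c_0^dr^d/d!$ and $(2r/\kappa)^d$. It lies within $2r/\kappa$ of its vertex, and in $\mathcal X_-$ if $c$ is small.

*Disjointness.* Cells of one grid are disjoint. Cells of different grids can meet only if their vertices are within distance $4r/\kappa$. The grids are independent, with vertex intensity at most $(c_0h)^{-d}$. The expected number of such pairs is therefore $\lesssim Tv\cdot T(r/(\kappa h))^d$. If $T(r/h)^d$ is small enough, there are at most $Tv/8$ pairs with probability at least $1-\delta/2$. Discard one cell from each pair. ∎

**Proof of Lemma 8.** We use the following theorem of Kleitman (1970); see also Bollobás (1986, Section 4). Let $N$ vectors in a normed space have norm at least $\beta$. Then at most $\binom N{\lfloor N/2\rfloor}$ of their $2^N$ subset sums lie in any set whose points have mutual distances less than $\beta$.

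Put $G(y)=K(\cdot,y)$ in case (i) and $G(y)=\int_QK(x,y)\,dx$ in case (ii). Let $\mathcal X_+=\{x\in\mathcal X:x_1\ge3/4\}$. Cells have diameter at most $1/8$. So for $y\in U$ and $y'\in\mathcal X_+$, the function $K(\cdot,y')$ vanishes on $Q$ and on the support of $K(\cdot,y)$. In both cases, $\|G(y)-G(y')\|\ge\beta$.

Generate $X_i$ by drawing an independent pair $(Y_i,Y_i')$ from $\mathrm P\otimes\mathrm P$ and choosing one member with a fair coin. Let $N$ count the pairs in $U\times\mathcal X_+$. It is binomial with mean at least $\underline f^2n|U|/4$.

Condition on all pairs and on the coins of the uncounted pairs. For any set $B$ whose points have mutual distances less than $\beta$, Kleitman's theorem gives
$$\Pr\Big(\sum_iG(X_i)\in B\Big)\le\mathbb E\,2^{-N}\binom N{\lfloor N/2\rfloor}\le\mathbb E(N+1)^{-1/2}\le\frac{2}{\underline f\sqrt{n|U|}} .$$
The last step uses Jensen's inequality and $\mathbb E(N+1)^{-1}\le1/\mathbb EN$.

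For (i), take $B$ to be the open ball of radius $\beta/2$ around $ng$. For (ii), let $j=\lfloor\delta\underline f\sqrt{n|U|}/2\rfloor$, which is at least $1$ for large $N_\delta$. Cover the open interval of length $j\beta$ centred at $n\int_Qg$ by $j$ half-open intervals of length $\beta$. ∎

**Proof of Proposition 9.** We prove at most $d+2$ separate bounds, each failing with probability at most $3\delta$. Rescaling $\delta$ then gives the statement. Lemma 8 is always applied conditionally on the partitions.

*Step 1: the interior.* Let $\ell=\max\{4\sqrt d\,h,\ 2(N_\delta/n)^{1/d}\}$, which is at most $1/4$ for suitable $h_0,n_0$. Pack $\gtrsim\ell^{-d}$ disjoint cubes $Q$ of side $\ell$ into $\mathcal X_-$.

For each $Q$, let $U$ be the concentric cube of side $\ell/2$. Then $\int_QK(x,y)\,dx=1$ on $U$. By Lemma 8(ii), $|\int_Q(f_{\mathrm D,\mathrm E}-g)|\gtrsim\sqrt{\ell^d/n}$ with probability at least $1-\delta$. By Markov's inequality, this holds for at least half of the cubes with probability at least $1-2\delta$. Summing gives the lower bound $(n\ell^d)^{-1/2}$, which proves (i).

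From now on $nh^d\ge1$. Step 1 then covers any term that is $\lesssim(nh^d)^{-1}$. Also,
$$r_0/h\le h^{d-1},\qquad r_1/h\le h^{(d-1)/(d+1)}.$$
So for any fixed $M$, the condition $M\max\{r_0,r_1\}\le ch$ needed in Lemma 7 holds once $h_0$ is small.

*Step 2: facets, $w\ge1$.* Apply Lemma 7 with $r=Mr_0$ and $M$ a large constant. We obtain a cell $A$ with $|A|\asymp r_0^d$ and $n|A|\ge cM^dw\ge N_\delta$. Apply Lemma 8(ii) with $U=Q=A$ and $\beta=1/T$. By Hölder's inequality,
$$\|f_{\mathrm D,\mathrm E}-g\|_p\gtrsim|A|^{1/p-1}\,T^{-1}\sqrt{|A|/n}\asymp\Gamma_0 .$$

*Step 3: facets, $w\le1$.* Take $r=Mr_1\ge Mr_0$. If $T(r/h)^d>c$, then $\Gamma_1\lesssim(nh^d)^{-1}$ and Step 1 applies.

Otherwise, let $U$ be the union of the disjoint cells from Lemma 7. Then
$$n|U|\ge c^2nr^{d+1}/r_0=c^2M^{d+1}\ge N_\delta$$
for large $M$. If $y$ lies in one of these cells $A$, then $K(\cdot,y)\ge\mathbf 1_A/(T|A|)$. Hence $\|K(\cdot,y)\|_p\gtrsim T^{-1}r_1^{d/p-d}=n\Gamma_1$, and Lemma 8(i) gives the bound $\Gamma_1$.

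*Step 4: faces of codimension $k$, $w\le1$.* Let $r=2N_\delta\sigma_k$, and note that $\sigma_k\le h$. We first dispose of two cases.

If $r>h$, then $\Lambda_k\le(n\sigma_k^d)^{-1}\lesssim(nh^d)^{-1}$, and Step 1 applies.

Suppose $T(\sigma_k/h)^{d+1-k}\le M'$, where the constant $M'$ is fixed below. If $\sigma_k\le r_1$, then $\Lambda_k\le r_1^{1+d/p}h^{-d}=\Gamma_1$. If $\sigma_k>r_1$, then $\Lambda_k\le M'(nT)^{-1}\sigma_k^{d/p-d}\le M'\Gamma_1$. Either way, Step 3 applies.

In the remaining case, put $U_0=\{y\in\mathcal X:y_1,\dots,y_k\le r\}\subset\mathcal X_-$. We claim that, for constants $c',C'$ depending only on $d$ and $c_0$,
$$\Pr\big(\operatorname{diam}A_H(y)\le C'r\big)\ge c'(r/h)^{d+1-k}\qquad\text{for all }y\in U_0.\tag{11}$$
Take $I=\{1,\dots,k\}$ and $J=\{1,\dots,d+1-k\}$. The vector $v$ from the proof of Lemma 5 has all its $I$-coordinates positive with positive probability. On this event there are signs $\tilde u_j=\pm u_j$ such that $(e_i)_{i\in I}$ and $(\tilde u_j)_{j\in J}$ span $\mathbb R^d$ and are positively dependent. The set
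$$\Sigma=\{z:\langle z,e_i\rangle\ge-1\ (i\in I),\ \langle z,\tilde u_j\rangle\ge-1\ (j\in J)\}$$
is then a bounded simplex. With some probability $c'>0$, all this occurs and the diameter of $\Sigma$ is at most a fixed constant.

Given $R$ and $S$, the point $Sy$ is uniform in its bin. With probability $(r/h)^{d+1-k}$, it is within $r/h$ of every facet with inner normal $\tilde u_j$, $j\in J$. The stretched cell then lies in $Sy+\frac r{c_0h}\Sigma$. This proves (11).

Let $U$ be the set of $y\in U_0$ for which at least $\frac{c'}2T(r/h)^{d+1-k}$ of the cells $A_{H_t}(y)$ have diameter at most $C'r$. For large $M'$, Chebyshev's inequality shows that each $y\in U_0$ belongs to $U$ with probability at least $1-\delta$. By Fubini's theorem and Markov's inequality, $|U|\ge|U_0|/2\ge N_\delta/n$ with probability at least $1-2\delta$.

For $y\in U$, the function $K(\cdot,y)$ has mass $\gtrsim(r/h)^{d+1-k}$ in the ball of radius $C'r$ around $y$. Hölder's inequality gives
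$$\|K(\cdot,y)\|_p\gtrsim r^{d/p-d}(r/h)^{d+1-k}\asymp n\Lambda_k .$$
Lemma 8(i) now gives the bound $\Lambda_k$. ∎

### 5.4 Proofs Related to Section 3

Put $\Delta_*=\frac{d+1}2(2\alpha+d)$. We will use the elementary inequalities
$$2(d-1+\alpha)\le\Delta\le\tfrac14(d+1+\alpha)^2\le\min\{d^2,\Delta_*\}.\tag{12}$$
The first comes from $k=2$ and shows that $\Delta>2\alpha+d$ for $d\ge3$.

**Proof of Theorem 1.** Let $p\ge p_*$. Each of the functions
$$(nh^d)^{-1/2},\qquad\Lambda,\qquad\Gamma_0,\qquad\Gamma_1$$
is decreasing in $h$. They equal $h^\alpha$ when $h^\alpha$ is $\varepsilon_n,\psi_n,\varphi_0,\varphi_1$, respectively. Define $h_\star$ by
$$h_\star^\alpha=\max\{\varepsilon_n,\psi_n,\min\{\varphi_0,\varphi_1\}\}.$$
Then $nh_\star^d\ge1$, and $h_\star\le n^{-c}$ for some $c>0$ independent of $T$.

*Upper bounds.* Densities in $\mathcal F$ are uniformly bounded. Apply Propositions 4 and 6 with $h=h_\star$. For $p<\infty$, the factor $1+h^{1/p}\log n$ is bounded, so the error is $\lesssim h_\star^\alpha$.

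For $p=\infty$, the numerator in Proposition 6 is $\lesssim n^{1/q}\log n$, and $q$ may be arbitrarily large. If $d\ge3$, then $h_\star\ge n^{-1/\Delta}$ with $\Delta>2\alpha+d$. So $(nh_\star^d)^{-1/2}$ is smaller than $h_\star^\alpha$ by a fixed power of $n$, which absorbs the numerator. If $d=2$, we lose at most a factor $n^\epsilon$ in the term $\varepsilon_n$. This gives the upper bounds in (ii) and (iii).

*Lower bounds.* We apply Propositions 4 and 9 with a failure probability smaller than $1-\delta$. If $h\ge h_\star$, use Proposition 4. Otherwise $h\le h_0$ for large $n$, and we take $f\equiv1$.

If $nh^d<1$, Proposition 9(i) gives an error $\gtrsim1$. If $nh^d\ge1$, one of $(nh^d)^{-1/2}$, $\Gamma$ and $\Lambda$ is at least $h_\star^\alpha$, namely the one that defines $h_\star$. Proposition 9 covers the first two. If it is $\Lambda$, then by (12),
$$h<n^{-(1+d/p)/\Delta}\le n^{-1/d^2}.$$
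Hence $w=nh^{d^2}T^{-d}<1$, and Proposition 9(ii) applies again.

*The case $p\le p_*$.* The preceding argument, with $h_\star^\alpha=\varepsilon_n$, gives the lower bound $\varepsilon_n$ already in $L_1$. At $p=p_*$ we have $\Gamma=(Tnh^d)^{-1/2}$, so $\min\{\varphi_0,\varphi_1\}\le\varepsilon_n$. Moreover, $(1+d/p_*)(2\alpha+d)=\Delta_*\ge\Delta$ gives $\psi_n\le\varepsilon_n$. Monotonicity of the norms in $p$ proves (i). ∎

**Proof of Corollary 2.** (i) If $T\ge n^C$ with $C$ large, then $\varphi_1\le\varepsilon_n$. It therefore suffices to show that, at $T=1$, both $\varphi_0$ and $\varphi_1$ exceed both $\varepsilon_n$ and $\psi_n$ by a power of $n$.

For $\varphi_1$, this follows from (12) and
$$(1+d/p)(2\alpha+d)<\Delta_*<(d+1)\alpha+d^2(1-1/p).$$
For $\varphi_0$, first note that $d^2(1-2/p)>d$. Next, the function $x\mapsto(1+dx)(2\alpha+d^2-2d^2x)$ is concave. It exceeds $\Delta$ at $x=0$ and equals $\Delta_*\ge\Delta$ at $x=1/p_*$. So it exceeds $\Delta$ at $x=1/p$, as required.

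(ii) The first condition is equivalent to $\psi_n\lesssim\varepsilon_n$. Further, $\min\{\varphi_0,\varphi_1\}\lesssim\varepsilon_n$ holds exactly when $\Gamma\lesssim h^\alpha$ at $h=n^{-1/(2\alpha+d)}$. At this bin width $w\le1$, because $d^2\ge2\alpha+d$. By (2), the requirement is $\varphi_1\lesssim\varepsilon_n$. Solving for $T$ gives the second condition. ∎

**Proof of Corollary 3.** Let $p=\infty$. At $T=1$ we have $\varphi_0\le\varphi_1$, and by (12), $\varphi_0$ exceeds $\varepsilon_n$ and $\psi_n$ by a power of $n$. This proves the first claim, also for $d=2$.

For $d\ge3$, we have $\varepsilon_n\le\psi_n$. The rate $\varphi_0$ increases with $T$ and $\varphi_1$ decreases. They coincide at $T_1$, and $\varphi_1=\psi_n$ at $T_2$. Theorem 1(ii) gives the three regimes. ∎

## 6 Conclusion

We have determined the worst-case $L_p$ rates, in probability, of histogram transform ensembles for $\alpha$-Hölder densities on the whole cube, with $0<\alpha\le1$ and $d\ge2$. Ensembles improve the rate precisely for $p>2d/(d-1)$. For $d\ge3$, no number of histograms makes up for random rotation in the sup-norm, whereas merging the cut cells does.

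Two limitations remain. For $(d,p)=(2,\infty)$, the rate of very large ensembles is determined only up to a factor $n^\epsilon$. In addition, our analysis concerns data-independent grids, and it does not cover the adaptive splitting rule of Hang (2019).
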